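\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{amsthm}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TP}{\mathrm{TP}}
\renewcommand{\d}{\textnormal{d}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Copulas: self-compatibility and total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask when a bivariate copula $C$ is compatible with itself, that is, when some trivariate copula has all three bivariate marginals equal to $C$. We prove that this holds whenever $C$ is symmetric and its mass distribution is totally positive of order $2$. The statement fails without symmetry, with stochastic monotonicity in place of total positivity, and in dimension four. For every $n\ge 4$, we show that a symmetric copula whose mass distribution is totally positive of order at least $10^6n^{5/2}\log^2 n$ is the common bivariate marginal of an exchangeable $n$--copula. No order below $\frac{\pi}{2}\sqrt{n-1}-1$ guarantees this.
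\end{abstract}

\section{Introduction}\label{S:intro}

Multivariate models are often specified one pair of variables at a time. As soon as the pairs form a cycle, it may happen that no joint distribution fits the specification. The smallest case is that of three bivariate copulas $C_{12}$, $C_{13}$ and $C_{23}$, which are called \textit{compatible} if they are the bivariate marginals of one trivariate copula.

This problem goes back to Dall'Aglio (1959); see also (R\"uschendorf, 1991) and chapter 3 of (Joe, 1997). Durante, Klement and Quesada-Molina (2007) expressed it through a product of copulas: compatibility means that $C_{13}=C_{12}\ast_{\mathbf C}C_{23}$ for some family $\mathbf C$ of copulas. The bounds that follow from this representation can refute compatibility. To establish it, one still has to find the family $\mathbf C$.

The first examples in that paper concern three \textit{equal} copulas: the independence copula and the upper Fr\'echet bound are compatible with themselves, and the lower Fr\'echet bound is not. This suggests that some form of positive dependence should make a copula compatible with itself. We address two questions:
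\begin{itemize}
\item[(i)] Which of the usual positive dependence properties of $C$ ensures that $C,C,C$ are compatible?
\item[(ii)] How much of it is needed for $n$ variables, all of whose pairs have copula $C$?
\end{itemize}

For symmetric $C$ these are questions on the finite extendibility of an exchangeable pair. Konstantopoulos and Yuan (2019) characterize extendibility by a dual condition involving all bounded test functions. Concrete results concern special classes of distributions, as in (Gnedin, 1996) and (Liggett et al., 2007), or extension to an infinite sequence, surveyed in (Mai, 2020). Positive dependence of exchangeable pairs was studied by Shaked (1979). The closest earlier fact is that a symmetric matrix with nonnegative minors of \textit{all} orders is completely positive (see (Markham, 1971) and (Berman and Shaked-Monderer, 2003)). It follows that symmetry and total positivity of infinite order give extensions to every dimension. We know of no corresponding result for a fixed finite order, even in dimension three.

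Our answer to (i) is that order $2$, which is the familiar positive likelihood ratio dependence, suffices for symmetric copulas (Theorem \ref{T:three}). No density is required. Three examples show that symmetry cannot be dropped, that stochastic monotonicity is too weak, and that a fourth variable cannot always be added. Concerning (ii), we prove that for each $n$ a finite order suffices for all symmetric copulas. The least such order $\kappa(n)$ satisfies $\kappa(3)=2$ and
\[
\frac{\pi}{2}\sqrt{n-1}-1\le \kappa(n)\le \left\lceil 10^6\,n^{5/2}\log^2 n\right\rceil\qquad (n\ge 4)
\]
(Theorem \ref{T:n} and Corollary \ref{C:kappa}). We do not determine the exact rate of growth. The proofs establish existence by duality and do not give the extension in closed form.

Section \ref{S:prelim} contains the definitions and a reduction to matrices, and Section \ref{S:matrices} the two results on matrices that we need. Question (i) is treated in Section \ref{S:three} and question (ii) in Section \ref{S:n}.

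\section{Preliminaries}\label{S:prelim}

Let $\C_n$ be the set of $n$--copulas, that is, of distribution functions on $[0,1]^n$ with uniform univariate marginals. It is compact under uniform convergence. We write $V_C(B)$ for the mass that $C$ gives to a box $B$, and $W_2$, $\Pi_2$, $M_2$ for the lower Fr\'echet bound, the independence copula and the upper Fr\'echet bound; see (Nelsen, 2006). A copula is \textit{symmetric} if it is invariant under all permutations of its arguments. The symbol $\log$ denotes the natural logarithm.

The \textit{Fr\'echet class} $\F(C_{12},C_{13},C_{23})$ consists of the copulas of those vectors $(U_1,U_2,U_3)$ in which $(U_i,U_j)$ has distribution function $C_{ij}$ for $i<j$. For $A,B\in\C_2$ and a measurable family $\mathbf C=\{C_t\}_{t\in[0,1]}$ in $\C_2$, put
\[
(A\ast_{\mathbf C}B)(u,v)=\int_0^1 C_t\left(\frac{\partial}{\partial t}A(u,t),\frac{\partial}{\partial t}B(t,v)\right)\d t .
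\]
By Theorem 4.1 and Corollary 4.1 of (Durante et al., 2007), the Fr\'echet class is nonempty if, and only if, $C_{13}=C_{12}\ast_{\mathbf C}C_{23}$ for some $\mathbf C$. In that case the constant families $W_2$ and $M_2$ give the bounds
\begin{equation}\label{E:dall}
C_{12}\ast_{W_2}C_{23}\le C_{13}\le C_{12}\ast_{M_2}C_{23}.
\end{equation}

\begin{defn}
A copula $C\in\C_2$ is \textit{self-compatible} if $\F(C,C,C)\ne\emptyset$. It is \textit{$n$--extendible} if it is the bivariate marginal of a symmetric $n$--copula.
\end{defn}

A $3$--extendible copula is self-compatible. For symmetric $C$ the converse follows by permuting the three variables at random.

A matrix is \textit{totally positive of order $k$} ($\TP_k$) if all its minors of order at most $k$ are nonnegative. A function $c$ of two real variables is $\TP_k$ if the matrix $(c(u_a,v_b))$ is $\TP_k$ for all finite increasing sequences $(u_a)$ and $(v_b)$; see (Karlin, 1968). The \textit{grid matrices} of $C\in\C_2$ are
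\[
P^{(m)}_{xy}=V_C\left(\left[\tfrac{x-1}{m},\tfrac xm\right]\times\left[\tfrac{y-1}{m},\tfrac ym\right]\right),\qquad 1\le x,y\le m,\quad m\in\mathbb N.
\]

\begin{defn}
A \textit{$\TP_k$ copula} is a copula in $\C_2$ all of whose grid matrices are $\TP_k$.
\end{defn}

This is a condition on the mass distribution of $C$. It should not be confused with total positivity of the function $C$ itself, which some authors call by the same name. A copula with a $\TP_k$ density is a $\TP_k$ copula, because each minor of $P^{(m)}$ is an integral of minors of the density. Singular copulas such as $M_2$ are also allowed.

Our examples are built as follows. Let $P$ be a nonnegative square matrix whose $x$--th row and $x$--th column have the same positive sum, for each $x$. Split $[0,1]$ into consecutive intervals $I_x$ with lengths proportional to these sums, and spread a mass proportional to $P_{xy}$ uniformly over $I_x\times I_y$. This defines a copula $C_P$. If $P$ is $\TP_k$, then so is the density of $C_P$.

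\begin{exmp}\label{X:tri}
Let $k\ge1$, $\vartheta=\pi/(k+1)$, and let $m$ be even. Let $T$ be the $m\times m$ tridiagonal matrix with $2\cos\vartheta$ on the diagonal and $1$ next to it. A nonzero minor of a tridiagonal matrix is a product of off-diagonal entries and of principal minors on consecutive indices. For $T$, such a principal minor of order $j$ equals $\sin((j+1)\vartheta)/\sin\vartheta$, which is nonnegative for $j\le k$. Hence $C_T$ is a symmetric $\TP_k$ copula. If $(U,V)$ has distribution function $C_T$ and $g=(-1)^x$ on $I_x$, then $\E g(U)=0$ and
\begin{equation}\label{E:tri}
\E\,g(U)g(V)=\frac{m\cos\vartheta-(m-1)}{m\cos\vartheta+(m-1)}\longrightarrow-\tan^2\frac{\pi}{2(k+1)}\qquad(m\to\infty).
\end{equation}
\end{exmp}

For matrices of the same size we put $\langle f,P\rangle=\sum_{x,y}f_{xy}P_{xy}$. A real symmetric matrix $f$ is called \textit{$n$--admissible} if
\begin{equation}\label{E:adm}
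\sum_{1\le a<b\le n}f_{x_ax_b}\ge0
\end{equation}
for all indices $x_1,\dots,x_n$, with repetitions allowed. The next lemma is the standard duality for marginal problems.

\begin{lem}\label{L:dual}
Let $C\in\C_2$ be symmetric. If $\langle f,P^{(m)}\rangle\ge0$ for every $m$ and every $n$--admissible $m\times m$ matrix $f$, then $C$ is $n$--extendible.
\end{lem}
\begin{proof}
Let $e_1,\dots,e_m$ be the unit vectors. By Farkas' lemma in the space of symmetric matrices,
\[
P^{(m)}=\sum_{\mathbf x\in\{1,\dots,m\}^n}\frac{\lambda_{\mathbf x}}{n(n-1)}\sum_{a\ne b}e_{x_a}e_{x_b}^{\top}
\]
with $\lambda_{\mathbf x}\ge0$. Summing all entries gives $\sum\lambda_{\mathbf x}=1$. Draw $\mathbf x$ from $\lambda$ and permute its coordinates uniformly at random. The resulting vector $(X_1,\dots,X_n)$ is exchangeable, and its pairs have law $P^{(m)}$. Let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, independent of each other and of this vector. The variables $(X_a-\xi_a)/m$ define a symmetric $n$--copula whose bivariate marginal agrees with $C$ at the points $(x/m,y/m)$. Any limit point of these copulas, as $m\to\infty$, extends $C$.
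\end{proof}

For a matrix $R$ and a vector $w\ge0$, let $R[w]$ be the matrix with entries $w_xw_yR_{xy}$. A symmetric nonnegative matrix $R$ is a \textit{Robinson matrix} if $R_{xz}\le\min\{R_{xy},R_{yz}\}$ for $x\le y\le z$. A matrix is \textit{completely positive} if it is a finite sum of matrices $vv^\top$ with $v\ge0$. Inequalities between matrices are meant entrywise.

\begin{lem}\label{L:norm}
Let $P$ be a symmetric $\TP_k$ matrix, $k\ge2$, with no zero row. Then $P=R[w]$, where $w>0$ and $R$ is a symmetric $\TP_k$ matrix with unit diagonal and entries in $[0,1]$, such that
\begin{equation}\label{E:mult}
R_{xz}\le R_{xy}R_{yz}\qquad(x\le y\le z).
\end{equation}
In particular, $R$ is a Robinson matrix.
\end{lem}
\begin{proof}
Since $P_{xy}^2\le P_{xx}P_{yy}$, the numbers $w_x=\sqrt{P_{xx}}$ are positive and $R_{xy}=P_{xy}/(w_xw_y)$ is at most $1$. This scaling preserves the signs of minors. The minor on rows $x,y$ and columns $y,z$ gives \eqref{E:mult}.
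\end{proof}

\section{Two results on matrices}\label{S:matrices}

The first result rests on a combinatorial lemma. The relations that appear in it are the proper interval graphs, with a loop at each vertex.

\begin{lem}\label{L:path}
Let $J$ be a finite nonempty set of integers, and let $\sim$ be a reflexive symmetric relation on $J$ such that
\begin{equation}\label{E:umb}
x\le y\le z\ \text{ and }\ x\sim z\quad\Longrightarrow\quad x\sim y\ \text{ and }\ y\sim z.
\end{equation}
For every $3$--admissible matrix $f$ indexed by $J$, there is a nonempty $X\subseteq J$ such that
\[
\Sigma(y):=\sum_{x\in X,\ x\sim y}f_{xy}\ge0\qquad\text{for every }y\in J.
\]
\end{lem}
\begin{proof}
Call $x_0<x_1<\dots<x_r$, $r\ge1$, a \textit{negative path} if $x_a\sim x_b$ holds exactly when $|a-b|\le1$, and $f_{x_{a-1}x_a}<0$ for all $a$. Admissibility gives $f_{xx}\ge0$. So, if there is no negative path, then $f_{xy}\ge0$ whenever $x\sim y$, and any $X$ will do. Otherwise let $X$ be a negative path that minimizes $\sum_af_{x_{a-1}x_a}$. For every $y\in J$ and every $a$, admissibility gives
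\begin{equation}\label{E:pair}
f_{x_{a-1}y}+f_{x_ay}\ge-f_{x_{a-1}x_a}>0.
\end{equation}

Fix $y\in J$, possibly in $X$. By \eqref{E:umb}, the neighbours of $y$ form an interval of $J$ containing $y$. Moreover, two neighbours of $y$ are related if both are $\le y$ or both are $\ge y$. Hence the neighbours of $y$ in $X$ are consecutive points of the path, and there are at most four of them.

If their number is $0$, $2$ or $4$, we group them in consecutive pairs and apply \eqref{E:pair}.

Suppose that there is exactly one. A point of $[x_{a-1},x_a]$ is related to both endpoints, so $y<x_0$ or $y>x_r$, and the neighbour is $x_0$ or $x_r$, respectively. If $\Sigma(y)<0$, then $X\cup\{y\}$ is a negative path with a smaller sum, which is impossible.

Suppose, finally, that there are three, say $p<x<q$. Since $p\not\sim q$, we have $p<y<q$. If $f_{py}\ge0$ or $f_{qy}\ge0$, we apply \eqref{E:pair} to the other two terms of $\Sigma(y)$. Otherwise, replacing $x$ by $y$ in $X$ gives a negative path, so by minimality
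\[
f_{py}+f_{qy}\ge f_{px}+f_{xq}.
\]
Two applications of \eqref{E:pair} give
\[
f_{py}+2f_{xy}+f_{qy}\ge-f_{px}-f_{xq}.
\]
Adding these inequalities, we get $2\Sigma(y)\ge0$.
\end{proof}

\begin{prop}\label{P:rob}
If $R$ is a Robinson matrix, $w\ge0$ and $f$ is $3$--admissible, then $\langle f,R[w]\rangle\ge0$.
\end{prop}
\begin{proof}
We have $R_{xy}=\int_0^\infty\mathbf 1\{R_{xy}>s\}\,\d s$. For fixed $s$, write $x\sim y$ if $R_{xy}>s$. This relation involves only the indices with $R_{xx}>s$, and on them it is reflexive and satisfies \eqref{E:umb}. It is therefore enough to show, for each $s$ for which such indices exist, that the matrix $Q_{xy}=f_{xy}\mathbf 1\{x\sim y\}$ on these indices satisfies $w^\top Qw\ge0$ for every probability vector $w$.

Let $w$ attain the minimum $\lambda$ of this form, and let $J$ be its support. By the Lagrange condition, $(Qw)_x=\lambda$ for all $x\in J$. Applying Lemma \ref{L:path} to $J$, we obtain
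\[
|X|\,\lambda=\sum_{x\in X}(Qw)_x=\sum_{y\in J}w_y\Sigma(y)\ge0.\qedhere
\]
\end{proof}

Passing to a minimizer of the quadratic form is a device used by Motzkin and Straus (1965) and, in a setting close to ours, by Alon and Yuster (1995).

The second result is an approximate form, for finite order, of the complete positivity of symmetric matrices with nonnegative minors. The classical proof is Gaussian elimination, in which each pivot uses up one order of total positivity. We skip the pivots that matter little, and bound the number of the others independently of the size of the matrix.

\begin{prop}\label{P:fact}
Let $R$ be a symmetric $\TP_k$ matrix with unit diagonal, whose index set is a union of at most $L$ intervals $[\ell,r]$ with $R_{\ell r}\ge\frac12$. If $0<\eta\le\frac14$ and $k\ge32L/\eta+3$, then there is a completely positive matrix $S$ with
\[
0\le R_{xy}-S_{xy}\le\eta\qquad\text{for all }x,y.
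\]
\end{prop}
\begin{proof}
Put $G^{(0)}=R$ and $z_0=-\infty$. Given $G^{(p-1)}$, let $z_p$ be the least index $z>z_{p-1}$ such that $G^{(p-1)}_{zy}>\eta$ for some $y\ge z$. If there is none, put $z_p=+\infty$ and stop. Otherwise define
\[
v_p(y)=\frac{G^{(p-1)}_{z_py}}{\sqrt{G^{(p-1)}_{z_pz_p}}}\,\mathbf 1\{y\ge z_p\},\qquad G^{(p)}=G^{(p-1)}-v_pv_p^\top.
\]
As long as $p+2\le k$, step $p$ is well defined, $v_p\ge0$, and:
\begin{itemize}
\item[(A)] the restriction of $G^{(p)}$ to the indices $>z_p$ is $\TP_2$;
\item[(B)] $0\le G^{(p)}\le R\le1$, and $G^{(p)}_{xy}\le\eta$ whenever $\min\{x,y\}<z_{p+1}$.
\end{itemize}
These statements are clear for $p=0$, and we proceed by induction. By (A) for $p-1$, a positive entry in row $z_p$ forces a positive diagonal entry, so $v_p$ is well defined and nonnegative, with $v_p(z_p)>0$. On the indices $>z_p$, the matrix $G^{(p)}$ is the Schur complement in $R$ of the principal submatrix on $Z=\{z_1,\dots,z_p\}$, whose determinant is $\prod_jv_j(z_j)^2>0$. A minor of this complement is the corresponding minor of $R$, bordered by the rows and columns $Z$, divided by that determinant. Since $Z$ precedes the other indices, (A) follows. For (B), the entries with $\min\{x,y\}<z_p$ are unchanged in step $p$, and those with $\min\{x,y\}=z_p$ become zero. The remaining ones are covered by (A) and the choice of $z_{p+1}$.

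Suppose that $p$ steps have been made, with $p+2\le k$. We shall prove that $p\le32L/\eta$. First we show that
\begin{equation}\label{E:ratio}
v_j(y)\,v_i(y')\le v_i(y)\,v_j(y')\qquad(i<j\le p,\quad z_j\le y\le y').
\end{equation}
On the columns $\ge z_j$, rows $z_{j-1}$ and $z_j$ of $G^{(j-2)}$ are
\[
v_{j-1}(z_{j-1})\,v_{j-1}\qquad\text{and}\qquad v_{j-1}(z_j)\,v_{j-1}+v_j(z_j)\,v_j.
\]
So (A) gives \eqref{E:ratio} for $i=j-1$. Taking $y=z_j$ in this case, we see that $v_{j-1}(y')>0$ implies $v_j(y')>0$ for $y'\ge z_j$. Now let $i<j$ be arbitrary. If $v_i(y')=0$, there is nothing to prove. Otherwise $v_i(y'),\dots,v_j(y')$ are all positive, and the ratios $v_h(y)/v_h(y')$ do not increase as $h$ runs from $i$ to $j$. This proves \eqref{E:ratio}.

Next, let $[\ell,r]$ be one of the given intervals. We claim that
\begin{equation}\label{E:ends}
v_j(y)\le4\max\{v_j(\ell),v_j(r)\}\qquad(j\le p,\quad\ell\le y\le r).
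\end{equation}
We may assume $y\ge z_j$. Write $G=G^{(j-1)}$. By \eqref{E:ratio} and (B),
\[
v_j(y)(R_{\ell r}-G_{\ell r})=\sum_{i<j}v_i(\ell)v_i(r)v_j(y)\le v_j(r)\sum_{i<j}v_i(\ell)v_i(y)\le v_j(r).
\]
If $G_{\ell r}\le\frac14$, this gives $v_j(y)\le4v_j(r)$. If $G_{\ell r}>\frac14$, then $\ell\ge z_j$ by (B). Applying (A) to rows $z_j,r$ and columns $\ell,y$ of $G$, we get $v_j(y)G_{\ell r}\le v_j(\ell)G_{yr}\le v_j(\ell)$. This proves \eqref{E:ends}.

By the choice of $z_j$, we have $v_j(z_j)v_j(y)>\eta$ for some $y$. Also, $\sum_{j\le p}v_j(x)^2\le1$ for every $x$, by (B). Hence
\[
p\,\eta\le\sum_{j\le p}\max_yv_j(y)^2\le16\sum_{[\ell,r]}\sum_{j\le p}\left(v_j(\ell)^2+v_j(r)^2\right)\le32L.
\]
In particular $(p+1)+2\le k$, so the procedure can always be continued until it stops. If it stops after $p$ steps, then (B) shows that $S=\sum_{j\le p}v_jv_j^\top$ has the required property.
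\end{proof}

\section{Self-compatibility of bivariate copulas}\label{S:three}

We can now answer the first question. The argument also covers a class of densities that need not be $\TP_2$.

\begin{thm}\label{T:three}
A symmetric copula $C\in\C_2$ is $3$--extendible, and hence self-compatible, in each of the following cases:
\begin{itemize}
\item[(a)] $C$ is a $\TP_2$ copula;
\item[(b)] $C$ has a density $w(u)w(v)\rho(u,v)$, where $w$ and $\rho$ are nonnegative Borel functions, $\rho$ is symmetric, and $\rho(u,v)\le\min\{\rho(u,t),\rho(t,v)\}$ for $u\le t\le v$.
\end{itemize}
\end{thm}
\begin{proof}
Let $f$ be a $3$--admissible $m\times m$ matrix. By Lemma \ref{L:dual}, it suffices to show that $\langle f,P^{(m)}\rangle\ge0$. In case (a), this follows from Lemma \ref{L:norm} and Proposition \ref{P:rob}.

In case (b), regard $f$ as a step function on $[0,1]^2$. Put $w_K=\min\{w,K\}$ and $\rho_K=\min\{\rho,K\}$, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Once these points are sorted, $(\rho_K(U_a,U_b))$ is a Robinson matrix and $(f(U_a,U_b))$ is $3$--admissible. Proposition \ref{P:rob} gives
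\[
\frac1{N^2}\sum_{a,b}f(U_a,U_b)\,w_K(U_a)w_K(U_b)\rho_K(U_a,U_b)\ge0.
\]
Take expectations and let $N\to\infty$, so that the terms with $a=b$ disappear. Letting $K\to\infty$, we get $\langle f,P^{(m)}\rangle\ge0$ by dominated convergence.
\end{proof}

In terms of the product of Section \ref{S:prelim}, part (a) reads as follows.

\begin{cor}
For every symmetric $\TP_2$ copula $C$ there is a family $\mathbf C$ in $\C_2$ such that $C\ast_{\mathbf C}C=C$.
\end{cor}

By contrast, the only stochastically increasing idempotents of the Markov product $\ast_{\Pi_2}$ are the ordinal sums of $\Pi_2$ (Siburg and Strothmann, 2021).

Three exchangeable variables have correlation at least $-\frac12$. The freedom to choose $w$ in Proposition \ref{P:rob} improves this bound.

\begin{cor}\label{C:corr}
Let $(U,V)$ be distributed according to a symmetric $\TP_2$ copula. Then $\E\,g(U)g(V)\ge-\frac13\,\E\,g(U)^2$ for every $g\in L^2[0,1]$. The constant is the best possible for this class of copulas.
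\end{cor}
\begin{proof}
By approximation in $L^2$, we may assume that $g$ takes a constant value $g_x$ on the $x$--th interval of a grid. Split the indices into two classes, according to whether $g_x\ge0$ or $g_x<0$. Let $f_{xy}=2$ within the classes and $f_{xy}=-1$ between them. Then $f$ is $3$--admissible, and
\[
\tfrac12(g_x^2+g_y^2)+3g_xg_y\ge2f_{xy}|g_x||g_y|.
\]
Multiply by $P^{(m)}_{xy}=w_xw_yR_{xy}$, sum over $x$ and $y$, and apply Proposition \ref{P:rob} with the weights $w_x|g_x|$. Sharpness follows from \eqref{E:tri} with $k=2$.
\end{proof}

\begin{exmp}\label{X:close}
Let $X$ and $Y$ be independent, with the same continuous distribution function. Since $\mathbf 1\{|x-y|\le1\}$ is $\TP_2$, the law of $(X,Y)$ given $|X-Y|\le1$ has a symmetric $\TP_2$ copula. Thus, whatever the distribution of $X$, there are three random variables any two of which have this conditional law.
\end{exmp}

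The next three examples mark the limits of Theorem \ref{T:three}(a). The first two use the matrices
\[
A=\begin{pmatrix}24&12&0&0\\6&3&9&0\\2&1&3&12\\4&2&6&24\end{pmatrix},\qquad
B=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}.
\]
In each example we suppose that an extension exists, and denote by $X_a$ the index of the interval $I_x$ that contains its $a$--th variable.

\begin{exmp}[symmetry is needed]
The row sums and the column sums of $A$ are $36,18,18,36$. Moreover, $A_{xy}=\alpha_x\beta_y\mathbf 1\{y\le x+1\}$ with $\alpha=(12,3,1,2)$ and $\beta=(2,1,3,12)$, so $C_A$ is a $\TP_2$ copula. If it were self-compatible, we would have $X_2\le X_1+1$ and $X_3\le X_2+1$ almost surely. Then $(X_1,X_3)=(2,3)$ would force $(X_1,X_2)=(2,2)$ or $(X_2,X_3)=(3,3)$. This requires $A_{23}\le A_{22}+A_{33}$, which is false.
\end{exmp}

\begin{exmp}[stochastic monotonicity is not enough]
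The copula $C=C_B$ is symmetric. It is stochastically increasing, because the rows of $B$ increase in the stochastic order. Two of any three integers have the same parity, so self-compatibility would require that $X_1$ and $X_2$ have the same parity with probability at least $\frac13$. This probability is $\frac14$.

The bounds \eqref{E:dall} do not detect the failure. Symmetry gives $C\ast_{M_2}C=M_2$. Since $C$ is concave in each argument,
\[
(C\ast_{W_2}C)(u,v)=\max_{t\in[0,1]}\{C(u,t)+C(t,v)-t\}\le C(u,v).
\]
The last inequality follows from monotonicity and $C\le M_2$ if $t$ lies between $u$ and $v$, and from the rectangle inequality and $C(t,t)\le t$ otherwise.
\end{exmp}

\begin{exmp}[dimension four fails]\label{X:four}
Let $w=(1,1,3,2,3,1,1)$ and $P_{xy}=w_xw_y\mathbf 1\{|x-y|\le1\}$. Then $C_P$ is a symmetric $\TP_2$ copula. The index $X_1$ is even with probability $26/66$, and $X_1,X_2$ are both even with probability $6/66$. If $C_P$ were $4$--extendible, the number $N$ of even indices among $X_1,\dots,X_4$ would satisfy
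\[
\E(N-1)(N-2)=\E N(N-1)-2\,\E N+2=\frac{72-208+132}{66}<0.
\]
This is impossible for an integer-valued variable.
\end{exmp}

\begin{rem}
Two earlier results are related to Example \ref{X:close}. Siegmund-Schultze and von Weizs\"acker (2007) proved that $\PP(|X+Y|\le1)<2\,\PP(|X-Y|\le1)$ for independent and identically distributed $X$ and $Y$. For finitely supported laws, the non-strict form of this inequality is Proposition \ref{P:rob} for a matrix $f$ of the two-class type used in Corollary \ref{C:corr}. Extendibility needs the inequality for all $3$--admissible $f$. R\"uschendorf and Uckelmann (2002) showed that three variables with a given symmetric unimodal law can have a constant sum. Read as a statement about the differences of three points, this is a translation-invariant analogue of Theorem \ref{T:three}(b), with constant $w$.
\end{rem}

\section{Fr\'echet classes in higher dimensions}\label{S:n}

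By Example \ref{X:four}, more variables require a stronger hypothesis. We begin with two inequalities for $n$--admissible matrices. The first one uses Lemma 2.1 of (Montgomery, 2019), which we need in the following form. \textit{Let $n\ge3$, and delete any matching from the complete graph on $2n+2$ vertices. Then the $n$--cliques of the remaining graph can be given nonnegative weights so that the cliques containing any given edge of that graph have total weight $1$.}

We write $f^+$ and $f^-$ for the entrywise positive and negative parts of $f$.

\begin{lem}\label{L:ineq}
Let $f$ be $n$--admissible, $n\ge3$. For every completely positive matrix $S$,
\begin{equation}\label{E:coer}
\langle f^+,S\rangle\le(2n+1)\langle f,S\rangle,\qquad\langle f^-,S\rangle\le2n\,\langle f,S\rangle.
\end{equation}
Moreover, for all vectors $a,b\ge0$,
\begin{equation}\label{E:cross}
a^\top f^-b\le\frac{n-2}{2}\left(a^\top f^+a+b^\top f^+b\right).
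\end{equation}
\end{lem}
\begin{proof}
For \eqref{E:coer} we may take $S=aa^\top$, with $a$ a probability vector. Let $X_1,\dots,X_{2n+2}$ be independent with law $a$. From the complete graph on $\{1,\dots,2n+2\}$, delete those edges $\{2i-1,2i\}$ for which $f_{X_{2i-1}X_{2i}}>0$. Summing \eqref{E:adm} over the $n$--cliques, with Montgomery's weights, we get
\[
\sum_{i<j}f_{X_iX_j}-\sum_{i=1}^{n+1}f^+_{X_{2i-1}X_{2i}}\ge0.
\]
The first sum has $(n+1)(2n+1)$ terms. Taking expectations gives the first inequality in \eqref{E:coer}, and the second follows from $f^-=f^+-f$.

For \eqref{E:cross}, put $\alpha=f^+a$ and $\beta=f^+b$. Fix $y$, and let
\[
D=\{x:f_{xy}<0,\ \alpha_x\le\beta_y\},\qquad\sigma=\sum_{x\in D}a_x.
\]
If $\sigma>0$, apply \eqref{E:adm} to $y$ and $n-1$ independent points of $D$, drawn with probabilities $a_x/\sigma$. Taking expectations, we obtain
\[
\sum_{x\in D}a_xf^-_{xy}\le\frac{n-2}{2\sigma}\sum_{x,x'\in D}a_xa_{x'}f_{xx'}\le\frac{n-2}{2\sigma}\sum_{x\in D}a_x\alpha_x\le\frac{n-2}{2}\,\beta_y.
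\]
The resulting bound also holds if $\sigma=0$. Multiply it by $b_y$ and sum over $y$. The pairs $(x,y)$ with $\alpha_x\le\beta_y$ thus contribute at most $\frac{n-2}{2}\,b^\top f^+b$ to $a^\top f^-b$. Exchanging the roles of $a$ and $b$, the other pairs contribute at most $\frac{n-2}{2}\,a^\top f^+a$.
\end{proof}

Inequality \eqref{E:coer} says that a completely positive matrix satisfies the condition of Lemma \ref{L:dual} with some room to spare. Together with \eqref{E:cross}, this room absorbs the error in Proposition \ref{P:fact} and gives an exact extension.

\begin{thm}\label{T:n}
Let $n\ge4$ and $k\ge10^6\,n^{5/2}\log^2n$. Then every symmetric $\TP_k$ copula is $n$--extendible.
\end{thm}
\begin{proof}
Let $R[w]$ be a grid matrix of the copula, written as in Lemma \ref{L:norm}, and let $f$ be $n$--admissible. By Lemma \ref{L:dual}, we must show that $\langle f,R[w]\rangle\ge0$. Put
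\[
q=\lceil7+2\log_2n\rceil,\qquad L=\lfloor5q\sqrt n\rfloor,\qquad\eta=\frac1{32(2q+1)n^2}.
\]
For $n\ge4$ we have $q\le9\log n$ and $2q+1\le19\log n$. Hence
\begin{equation}\label{E:k}
32L/\eta+3\le5120\,q(2q+1)\,n^{5/2}+3\le k.
\end{equation}

\textit{Step 1: blocks.} Split the indices into consecutive intervals $B_s=[\ell_s,r_s]$, $s=1,2,\dots$, where $r_s$ is the largest index with $R_{\ell_sr_s}\ge\frac12$. Put $B_s=\emptyset$ for all other integers $s$. For consecutive nonempty blocks we have $R_{\ell_s\ell_{s+1}}<\frac12$. So \eqref{E:mult} gives
\begin{equation}\label{E:blocks}
R_{xy}\ge\tfrac12\quad(x,y\in B_s),\qquad R_{xy}\le2^{1-|s-t|}\quad(x\in B_s,\ y\in B_t).
\end{equation}

\textit{Step 2: a completely positive approximation.} For each integer $h$, apply Proposition \ref{P:fact} to the restriction of $R$ to $B_{h+1}\cup\dots\cup B_{h+L}$, as \eqref{E:k} permits. Denote the resulting matrix, extended by zeros, by $S^{(h)}$. To patch these matrices together, let
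\[
\chi(j)=\sqrt{\frac2{L+1}}\,\sin\frac{\pi j}{L+1}\quad(1\le j\le L),\qquad\chi(j)=0\quad\text{otherwise},
\]
and $\gamma_d=\sum_j\chi(j)\chi(j+d)$. Then $0\le\gamma_d\le\gamma_0=1$ and $\gamma_1=\cos\frac\pi{L+1}$. Since $2(1-\gamma_d)=\sum_j(\chi(j+d)-\chi(j))^2$, the triangle inequality gives
\begin{equation}\label{E:gamma}
1-\gamma_d\le d^2(1-\gamma_1)\le\frac{5q^2}{(L+1)^2}\le\frac1{5n}\qquad(|d|\le q).
\end{equation}
For $x\in B_s$ and $y\in B_t$, define
\[
S_{xy}=\sum_h\chi(s-h)\chi(t-h)\,S^{(h)}_{xy}.
\]
The matrix $S$ is a sum of nonnegative diagonal scalings of the $S^{(h)}$, so $S$ and $S[w]$ are completely positive. With $d=t-s$, we have
\begin{equation}\label{E:S}
\gamma_d\,(R_{xy}-\eta)\le S_{xy}\le R_{xy}.
\end{equation}
By \eqref{E:gamma}, $1/\gamma_d\le1+\frac1{4n}$ for $|d|\le q$. Using \eqref{E:S} for these $d$ and \eqref{E:blocks} for the others, we get
\begin{equation}\label{E:err}
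0\le R_{xy}-S_{xy}\le\frac{S_{xy}}{4n}+\varepsilon_d,\qquad
\varepsilon_d=\begin{cases}\eta,&|d|\le q,\\2^{1-|d|},&|d|>q.\end{cases}
\end{equation}
By the choice of $q$ and $\eta$,
\begin{equation}\label{E:sum}
\sum_{d\in\mathbb Z}\varepsilon_d=(2q+1)\eta+2^{2-q}\le\frac1{16n^2}.
\end{equation}

\textit{Step 3: absorbing the error.} Let $a_s$ be the vector that equals $w$ on $B_s$ and vanishes elsewhere, and put $H=\sum_sa_s^\top f^+a_s\ge0$. By \eqref{E:blocks} and \eqref{E:S}, $S_{xy}\ge\frac14$ when $x$ and $y$ lie in the same block. Hence \eqref{E:coer} yields
\[
\langle f,S[w]\rangle\ge\frac{\langle f^+,S[w]\rangle}{2n+1}\ge\frac H{4(2n+1)}.
\]
By \eqref{E:cross} and \eqref{E:sum},
\[
\sum_{s,t}\varepsilon_{t-s}\,a_s^\top f^-a_t\le\frac{n-2}{16n^2}\,H.
\]
Combining these estimates with \eqref{E:err} and the second inequality in \eqref{E:coer}, we obtain
\begin{align*}
\langle f,R[w]\rangle&\ge\langle f,S[w]\rangle-\frac1{4n}\langle f^-,S[w]\rangle-\sum_{s,t}\varepsilon_{t-s}\,a_s^\top f^-a_t\\
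&\ge\frac12\langle f,S[w]\rangle-\frac{n-2}{16n^2}\,H\ \ge\ \left(\frac1{8(2n+1)}-\frac{n-2}{16n^2}\right)H.
\end{align*}
The last expression is nonnegative, because $(2n+1)(n-2)\le2n^2$.
\end{proof}

For $n\ge3$, let $\kappa(n)$ be the least $k$ such that every symmetric $\TP_k$ copula is $n$--extendible. Theorems \ref{T:three} and \ref{T:n} show that it is finite.

\begin{cor}\label{C:kappa}
We have $\kappa(3)=2$, $\kappa(4)\ge3$ and, for every $n\ge4$,
\[
\frac\pi2\sqrt{n-1}-1\le\kappa(n)\le\left\lceil10^6\,n^{5/2}\log^2n\right\rceil.
\]
\end{cor}
\begin{proof}
The upper bounds are Theorems \ref{T:three} and \ref{T:n}, and Example \ref{X:four} gives $\kappa(4)\ge3$. Let $n\ge3$ and $k=\kappa(n)$. Take $C_T$ and $g$ as in Example \ref{X:tri}, and let $(U_1,\dots,U_n)$ be an extension of $C_T$. Then
\[
0\le\E\Big(\sum_{a=1}^ng(U_a)\Big)^2=n+n(n-1)\,\E\,g(U_1)g(U_2).
\]
Letting $m\to\infty$ in \eqref{E:tri}, we get
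\[
\frac\pi{2(k+1)}\le\tan\frac\pi{2(k+1)}\le\frac1{\sqrt{n-1}}.
\]
This is the stated lower bound, and for $n=3$ it gives $k\ge2$.
\end{proof}

\begin{rem}
The constant $10^6$ has not been optimized. We do not know the true growth of $\kappa(n)$ between the exponents $\frac12$ and $\frac52$, nor whether $\kappa(4)=3$.
\end{rem}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alon, N., Yuster, R. (1995). The 123 theorem and its extensions. \textit{J. Combin. Theory Ser. A} 72, 322--331.
\item Berman, A., Shaked-Monderer, N. (2003). \textit{Completely Positive Matrices}. World Scientific, River Edge.
\item Dall'Aglio, G. (1959). Sulla compatibilit\`a delle funzioni di ripartizione doppia. \textit{Rend. Mat. e Appl.} 18, 385--413.
\item Durante, F., Klement, E.P., Quesada-Molina, J.J. (2007). Copulas: compatibility and Fr\'echet classes. arXiv:0711.2409.
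\item Gnedin, A.V. (1996). A class of exchangeable sequences. \textit{Statist. Probab. Lett.} 28, 159--164.
\item Joe, H. (1997). \textit{Multivariate Models and Dependence Concepts}. Chapman \& Hall, London.
\item Karlin, S. (1968). \textit{Total Positivity}, Vol. I. Stanford University Press, Stanford.
\item Konstantopoulos, T., Yuan, L. (2019). On the extendibility of finitely exchangeable probability measures. \textit{Trans. Amer. Math. Soc.} 371, 7067--7092.
\item Liggett, T.M., Steif, J.E., T\'oth, B. (2007). Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. \textit{Ann. Probab.} 35, 867--914.
\item Mai, J.-F. (2020). The infinite extendibility problem for exchangeable real-valued random vectors. \textit{Probab. Surv.} 17, 677--753.
\item Markham, T.L. (1971). Factorizations of completely positive matrices. \textit{Proc. Cambridge Philos. Soc.} 69, 53--58.
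\item Montgomery, R. (2019). Fractional clique decompositions of dense graphs. \textit{Random Structures Algorithms} 54, 779--796. Numbering as in arXiv:1711.03382.
\item Motzkin, T.S., Straus, E.G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \textit{Canad. J. Math.} 17, 533--540.
\item Nelsen, R.B. (2006). \textit{An Introduction to Copulas}, 2nd ed. Springer, New York.
\item R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In: \textit{Stochastic Orders and Decision under Risk}, IMS Lecture Notes Monogr. Ser. 19, 285--310.
\item R\"uschendorf, L., Uckelmann, L. (2002). Variance minimization and random variables with constant sum. In: \textit{Distributions with Given Marginals and Statistical Modelling}, Kluwer, Dordrecht, 211--222.
\item Shaked, M. (1979). Some concepts of positive dependence for bivariate interchangeable distributions. \textit{Ann. Inst. Statist. Math.} 31, 67--84.
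\item Siburg, K.F., Strothmann, C. (2021). Stochastic monotonicity and the Markov product for copulas. \textit{J. Math. Anal. Appl.} 503, 125348.
\item Siegmund-Schultze, R., von Weizs\"acker, H. (2007). Level crossing probabilities I: One-dimensional random walks and symmetrization. \textit{Adv. Math.} 208, 672--679.
\end{list}

\end{document}
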